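\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assume}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\id{\mathrm{id}}

\title{Dynamic Cournot-Nash Equilibrium: A Short Proof of Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider games with a continuum of players in discrete time, in which actions may not anticipate the players' evolving types. Backhoff-Veraguas and Zhang showed that such games have an equilibrium even when they have no potential, by applying the infinite-dimensional Kakutani theorem to the best-response correspondence.

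We give a short proof of their theorem which uses no best responses and no fixed point theorem beyond Brouwer's. It also covers unbounded, lower semicontinuous costs. As a complement, we prove their contraction estimate for quadratic costs without dynamic programming, and with the optimal constant.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a game played over finitely many dates by a continuum of small players. Each player learns her type gradually, and must choose each action without knowing her future types. Her cost depends on her types, her actions, and the law of the actions in the population. A mixed strategy is then a \emph{causal coupling} of types and actions, and a \emph{dynamic Cournot-Nash equilibrium} is a strategy from which nobody gains by deviating once everybody uses it. Acciaio, Backhoff-Veraguas and Jia \cite{ABJ21} introduced this notion and proved existence for potential games.

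The general existence theorem is due to Backhoff-Veraguas and Zhang \cite[Theorem 2.1]{BZ23}, and theirs is the only proof that we know of. They first show, with the theorems of Lusin and Tietze, that causality passes to weak limits. They then construct a compact convex set of laws which is invariant under best responses, check that the best-response correspondence has nonempty, compact, convex values and a closed graph, and invoke Kakutani's theorem for locally convex spaces. Our aim is to reach the same conclusion with fewer steps and lighter tools.

Our contributions are as follows.

In Section 2 we prove the existence theorem from two observations. First, causality is equivalent to a family of linear \emph{inequalities} with \emph{continuous} test functions. Causal couplings therefore form a closed convex set, and no limit has to be computed. Second, it suffices to rule out finitely many deviations at a time, which is a problem on a finite-dimensional simplex. We never solve the problem of an individual player, and we need neither an invariant set nor a set-valued map. Besides Brouwer's theorem we use only textbook measure theory: the Prokhorov, portmanteau and monotone class theorems, and the density of bounded continuous functions in $L^1$.

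In Section 3, which is not needed for existence, we shorten the other principal result of \cite{BZ23}, namely that best responses contract when the cost is quadratic. One use of Banach's theorem replaces the backward recursion and the Hessian estimates, and gives a constant which does not depend on the horizon. In Section 4 we record what this yields for the liquidation model of \cite{BZ23}.

\subsection{Related Literature}

Equilibria of large static games were described as joint laws of types and actions by Mas-Colell \cite{M84}. Blanchet and Carlier linked them to optimal transport, both with a potential \cite{BC16} and without one \cite{BC14}. The papers \cite{ABJ21,BZ23} are the respective dynamic counterparts.

The method of treating finitely many deviations at a time is classical. It goes back to Nikaid\^o and Isoda \cite{NI55}, and to Fan's extension \cite{Fan61} of the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM29}, which underlies his minimax inequality \cite{Fan72}. Balder \cite{Ba91,Ba95} combined tools of this kind with Young measures to treat static Cournot-Nash games. We apply Fan's scheme to causal couplings, and write the argument out in full instead of quoting his results.

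That causal couplings form a closed set is also known; see \cite{La18,BBLZ17,BL18} and, for general filtrations, \cite{BBPSZ25,JL26}. The usual proofs pass to the limit in an identity containing a discontinuous test function. This is justified by Lusin's theorem \cite{BL18,BZ23} or by a change of topology \cite{BBPSZ25}. Lemma \ref{lem:causal} below rests on the same principle, approximation by continuous functions, but we have not seen its formulation by inequalities elsewhere. Finally, the iteration in Section 3 is the standard one for strongly monotone operators, due to Zarantonello \cite{Z60}.

\vspace{10pt}

\noindent{\bf Notation.} We fix a horizon $N$, Polish spaces $\cX_t$ of types and $\cY_t$ of actions, and put $\cX=\prod_{t=1}^N\cX_t$ and $\cY=\prod_{t=1}^N\cY_t$. We write $y_{1:t}=(y_1,\dots,y_t)\in\cY_{1:t}$, and likewise for $x$. The $\sigma$-fields generated by $x_{1:t}$ and $y_{1:t}$ are $\cF^\cX_t$ and $\cF^\cY_t$. For a Polish space $\cZ$, the set $\cP(\cZ)$ of Borel probability measures carries a metric inducing weak convergence, and $C_b(\cZ)$ is the space of bounded continuous functions. The law of types $\eta\in\cP(\cX)$ is fixed, and $\E_tf:=\E^\eta[f\,|\,\cF^\cX_t]$. The $\cY$-marginal of $\pi\in\cP(\cX\times\cY)$ is $\pi^\cY$, the image of $\eta$ under a map $T$ is $T(\eta)$, and $m[\nu]$ is the mean of a law $\nu$ on a Euclidean space. Numbered references to \cite{BZ23} follow its arXiv version.

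\section{Existence by Brouwer's Fixed Point Theorem}

In this section we write the set of equilibria as an intersection of closed sets and show that it is nonempty. We begin with the admissible strategies.

\begin{definition}
A measure $\pi\in\cP(\cX\times\cY)$ with $\cX$-marginal $\eta$ is causal if, for every $t$, the $\sigma$-fields $\cF^\cY_t$ and $\cF^\cX_N$ are conditionally independent under $\pi$ given $\cF^\cX_t$; that is, if
\begin{equation}\label{eq:causal}
\E^\pi\big[f(x)\,\big|\,\cF^\cX_t\vee\cF^\cY_t\big]=\E_tf,\qquad f\in L^1(\eta),\quad t=1,\dots,N.
\end{equation}
The set of these measures is denoted by $\Pi_c(\eta,\cdot)$.
\end{definition}

Let $F:\cX\times\cY\times\cP(\cY)\to\R$ be a cost function, with $F(\cdot,\cdot,\nu)$ Borel and bounded from below for each $\nu$. A player who uses $\sigma$ while the population uses $\pi$ pays
\[
J(\sigma,\pi):=\int F(x,y,\pi^\cY)\,\sigma(dx,dy).
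\]

\begin{definition}
An equilibrium is a measure $\pi\in\Pi_c(\eta,\cdot)$ such that $J(\pi,\pi)\le J(\sigma,\pi)$ for all $\sigma\in\Pi_c(\eta,\cdot)$.
\end{definition}

This is \cite[Definition 2.2]{BZ23}, with $\hat\nu=\pi^\cY$. The only fixed point theorem used in this section is the following.

\begin{lemma}[Brouwer \cite{Br11}]\label{lem:brouwer}
Every continuous map of the simplex $\Delta=\{a\in[0,1]^n:\sum_ia_i=1\}$ into itself has a fixed point.
\end{lemma}

The function $\E_tf$ may be discontinuous even if $f$ is continuous. In the next lemma it enters only through a constant.

\begin{lemma}\label{lem:causal}
A measure $\pi\in\cP(\cX\times\cY)$ with $\cX$-marginal $\eta$ is causal if and only if
\begin{equation}\label{eq:halfspace}
\int f(x)\,g(y_{1:t})\,\pi(dx,dy)\le\|\E_tf\|_{L^1(\eta)}
\end{equation}
for all $t$, all $f\in C_b(\cX)$ and all continuous $g:\cY_{1:t}\to[-1,1]$. In particular, $\Pi_c(\eta,\cdot)$ is closed and convex.
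\end{lemma}

\begin{proof}
If $\pi$ is causal, then by \eqref{eq:causal} we may replace $f$ by $\E_tf$ in the integral, and \eqref{eq:halfspace} follows.

Conversely, both sides of \eqref{eq:halfspace} are continuous in $f\in L^1(\eta)$, so the inequality extends from the dense subspace $C_b(\cX)$ to all of $L^1(\eta)$. Apply it to $\pm(f-\E_tf)1_A$, where $f\in L^1(\eta)$ and $A\in\cF^\cX_t$. The right-hand side vanishes, and so
\[
\int(f-\E_tf)(x)\,1_A(x)\,g(y_{1:t})\,\pi(dx,dy)=0.
\]
The functions $1_A\,g$ are stable under products, include $1$, and generate $\cF^\cX_t\vee\cF^\cY_t$. The monotone class theorem now gives \eqref{eq:causal}.

The last claim holds because the marginal constraint and each inequality \eqref{eq:halfspace} define closed convex subsets of $\cP(\cX\times\cY)$.
\end{proof}

We can now state the hypotheses on the cost and prove the theorem.

\begin{assume}\label{ass:1}\leavevmode
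\begin{itemize}
\item[(i)] $F\ge0$, each $F(\cdot,\cdot,\nu)$ is lower semicontinuous, and $\|F(\cdot,\cdot,\nu_n)-F(\cdot,\cdot,\nu)\|_\infty\to0$ whenever $\nu_n\to\nu$.
\item[(ii)] For every $r>0$, the set $\cK_r:=\{y:\inf_{x,\nu}F(x,y,\nu)\le r\}$ is compact.
\item[(iii)] For some $y_0\in\cY$ we have $C:=\sup_\nu\int F(x,y_0,\nu)\,\eta(dx)<\infty$.
\end{itemize}
\end{assume}

\begin{thm}\label{thm:main}
If Assumption \ref{ass:1} holds, then there is an equilibrium.
\end{thm}

\begin{proof}
For $\sigma\in\Pi_c(\eta,\cdot)$, consider the strategies from which it does not pay to deviate to $\sigma$:
\[
\cE_\sigma:=\{\pi\in\Pi_c(\eta,\cdot):\ J(\pi,\pi)\le J(\sigma,\pi)\}.
\]
Note that $\sigma\in\cE_\sigma$, and that the set of equilibria is $\bigcap_\sigma\cE_\sigma$. It suffices to show that these sets are closed (\textit{Step 1}), that one of them is compact (\textit{Step 2}), and that any finitely many of them meet (\textit{Step 3}).

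\vspace{5pt}
\textit{Step 1:} Let $\pi_n\in\cE_\sigma$ converge to $\pi$, which is causal by Lemma \ref{lem:causal}. By (i), $\epsilon_n:=\|F(\cdot,\cdot,\pi_n^\cY)-F(\cdot,\cdot,\pi^\cY)\|_\infty\to0$. From $J(\pi_n,\pi_n)\le J(\sigma,\pi_n)$ we get $J(\pi_n,\pi)\le J(\sigma,\pi)+2\epsilon_n$. Since $F(\cdot,\cdot,\pi^\cY)$ is non-negative and lower semicontinuous, the portmanteau theorem gives
\[
J(\pi,\pi)\le\liminf_nJ(\pi_n,\pi)\le J(\sigma,\pi).
\]

\textit{Step 2:} The measure $\sigma_0:=\eta\otimes\delta_{y_0}$ is causal. For $\pi\in\cE_{\sigma_0}$ and $r>0$,
\[
r\,\pi^\cY(\cY\setminus\cK_r)\le J(\pi,\pi)\le J(\sigma_0,\pi)\le C.
\]
As the $\cX$-marginal is fixed, the closed set $\cE_{\sigma_0}$ is tight, hence compact by Prokhorov's theorem.

\vspace{5pt}
\textit{Step 3:} Suppose that $\cE_{\sigma_1}\cap\dots\cap\cE_{\sigma_n}=\emptyset$. For $a\in\Delta$ let $\pi_a:=\sum_ia_i\sigma_i$, which is causal by Lemma \ref{lem:causal}. The functions $d_i(a):=\dist(\pi_a,\cE_{\sigma_i})$ are continuous, and by Step 1 they have no common zero. Lemma \ref{lem:brouwer} thus provides $a\in\Delta$ with
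\[
a_i=\frac{d_i(a)}{d_1(a)+\dots+d_n(a)},\qquad i=1,\dots,n.
\]
Whenever $a_i>0$ we have $\pi_a\notin\cE_{\sigma_i}$, that is, $J(\sigma_i,\pi_a)<J(\pi_a,\pi_a)$. This is impossible, because $J(\pi_a,\pi_a)=\sum_{i:\,a_i>0}a_iJ(\sigma_i,\pi_a)$ is an average of these numbers.
\end{proof}

\begin{remark}
Assumption 2.1 of \cite{BZ23} is Assumption \ref{ass:1} together with the requirement that each $F(\cdot,\cdot,\nu)$ be bounded and continuous. Theorem \ref{thm:main} therefore contains \cite[Theorem 2.1]{BZ23}, as well as the variant announced in \cite[Remark 2.3]{BZ23}. Boundedness is a real restriction: it implies $\cY=\cK_r$ for large $r$, and so forces $\cY$ to be compact. The estimate in Step 2 is the one used in \cite{BZ23}, but it is needed only when $\cY$ is not compact.
\end{remark}

\begin{remark}
Brouwer's theorem is itself a special case of the existence theorem, so some input of this strength is unavoidable. Indeed, given a continuous $\varphi:\Delta\to\Delta$, take $N=1$, $\cX$ a point, $\cY=\Delta$ and $F(x,y,\nu)=|y-\varphi(m[\nu])|^2$. The law of actions in equilibrium satisfies $\nu=\delta_{\varphi(m[\nu])}$, whence $m[\nu]=\varphi(m[\nu])$.
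\end{remark}

\section{Contraction in the Quadratic Case}

In this section $\cX=\cY=\R^N$, with the Euclidean norm, and
\[
F(x,y,\nu)=\tfrac12|x-y|^2+V[\nu](y),
\]
where each $V[\nu]$ is bounded from below. Let $\cP_1$ be the set of laws on $\R^N$ with finite first moment, which is complete under the Wasserstein distance $\cW_1$. We write $L^p$ for $L^p(\eta;\R^N)$.

\begin{assume}\label{ass:2}\leavevmode
\begin{itemize}
\item[(i)] There are $0\le\lambda\le\kappa$ such that each $V[\nu]$ is of class $C^2$ and $\lambda I\le\nabla^2V[\nu]\le\kappa I$.
\item[(ii)] $|\nabla V[\nu](y)-\nabla V[\nu'](y)|\le L\,\cW_1(\nu,\nu')$ for all $y$ and all $\nu,\nu'\in\cP_1$.
\item[(iii)] $\eta$ has a finite $p$-th moment, where either $p=2$, or $p=1$ and $\sqrt N(\kappa-\lambda)\le\kappa+\lambda$.
\end{itemize}
\end{assume}

This is weaker than \cite[Assumption 3.1]{BZ23}, which has $p=1$ and $3\cdot5\cdots(2N-1)$ in place of $\sqrt N$. For $Z\in L^1$ put $PZ:=(\E_1Z_1,\dots,\E_NZ_N)$, so that $Z$ is adapted exactly when $PZ=Z$. We solve the player's first order conditions
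\begin{equation}\label{eq:foc}
T+P\big(\nabla V[\nu](T)\big)=\id
\end{equation}
for all dates at once.

\begin{prop}\label{prop:contraction}
Under Assumption \ref{ass:2}, equation \eqref{eq:foc} has a unique solution $T[\nu]\in L^p$, and it is adapted. The map $\Psi(\nu):=T[\nu](\eta)$ takes values in $\cP_1$ and satisfies
\[
\cW_1(\Psi(\nu),\Psi(\nu'))\le\frac{L}{1+\lambda}\,\cW_1(\nu,\nu'),\qquad\nu,\nu'\in\cP_1.
\]
\end{prop}

\begin{proof}
Let $c=(\kappa+\lambda)/2$ and $\delta=(\kappa-\lambda)/2$. Equation \eqref{eq:foc} says that $T$ is a fixed point of
\[
G_\nu(T):=\frac{\id+P\big(cT-\nabla V[\nu](T)\big)}{1+c},
\]
whose values are adapted. By (i), the map $y\mapsto cy-\nabla V[\nu](y)$ is $\delta$-Lipschitz. The operator $P$ has norm $1$ on $L^2$, and norm at most $\sqrt N$ on $L^1$, because $\E|PZ|\le\sum_t\E|Z_t|\le\sqrt N\,\E|Z|$. By (iii), $G_\nu$ is thus a contraction of $L^p$ with ratio at most $c/(1+c)$. This gives $T[\nu]$.

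Now let $T^0=T[\nu]$ and $T^{k+1}=G_{\nu'}(T^k)$, so that $T^k\to T[\nu']$ in $L^1$. By (ii), the increment $T^1-T^0=G_{\nu'}(T^0)-G_\nu(T^0)$ has $L^2$ norm at most $L\cW_1(\nu,\nu')/(1+c)$, even if $p=1$. Moreover $\|T^{k+1}-T^k\|_{L^2}\le\frac{\delta}{1+c}\|T^k-T^{k-1}\|_{L^2}$. Hence
\[
\cW_1(\Psi(\nu),\Psi(\nu'))\le\|T[\nu']-T[\nu]\|_{L^1}\le\sum_{k\ge0}\|T^{k+1}-T^k\|_{L^2}\le\frac{L\,\cW_1(\nu,\nu')}{1+c-\delta},
\]
and $c-\delta=\lambda$.
\end{proof}

\begin{prop}\label{prop:optimal}
Under Assumption \ref{ass:2} with $p=2$, the coupling $(\id,T[\nu])(\eta)$ is the unique minimizer of $\pi\mapsto\int F(x,y,\nu)\,d\pi$ over $\Pi_c(\eta,\cdot)$.
\end{prop}

\begin{proof}
Write $T=T[\nu]$ and $R:=T-\id+\nabla V[\nu](T)\in L^2$. The coupling $(\id,T)(\eta)$ is causal because $T$ is adapted, and has finite cost because $V[\nu]$ grows at most quadratically. By convexity of $V[\nu]$,
\begin{equation}\label{eq:convex}
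F(x,y,\nu)\ge F(x,T(x),\nu)+\langle R(x),y-T(x)\rangle+\tfrac12|y-T(x)|^2.
\end{equation}
Let $\pi$ be causal with finite cost, so that $y\in L^2(\pi)$. By \eqref{eq:foc} we have $\E_tR_t=0$, and so $\int R_t\,(y_t-T_t)\,d\pi=0$ by \eqref{eq:causal}. Integrating \eqref{eq:convex} against $\pi$ gives both optimality and uniqueness.
\end{proof}

Banach's theorem, applied to $\Psi$, now gives the following.

\begin{cor}\label{cor:unique}
Let Assumption \ref{ass:2} hold and let $L<1+\lambda$. Then $\Psi$ has a unique fixed point $\hat\nu$, and its iterates converge geometrically to $\hat\nu$ from any point of $\cP_1$. If $p=2$, then $(\id,T[\hat\nu])(\eta)$ is the unique equilibrium.
\end{cor}

\begin{remark}
The Lipschitz constant in \cite[Proposition 3.4]{BZ23} has the form $\frac{L_1}{1+\lambda_1}(1+q+\dots+q^{N-1})$, with $L_1\ge L$, $0\le\lambda_1\le\lambda$ and $q\ge0$. The contraction condition given there therefore implies $L<1+\lambda$. Our constant is attained by $V[\nu](y)=\frac\lambda2|y|^2-L\langle y,m[\nu]\rangle$ with $\lambda>0$, for which $T[\nu](x)=(x+L\,m[\nu])/(1+\lambda)$.
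\end{remark}

\begin{remark}
Suppose that $p=1$ and that $\eta$ has no second moment. If $\lambda>0$, every coupling has infinite cost. The best response must then be defined by its first order conditions \eqref{eq:foc}, which are the equations produced by the recursion in \cite[(3.8) and (3.10)]{BZ23}. If $\lambda=0$, then (iii) forces $N=1$ or $\kappa=0$. In either case $R=PR=0$, and \eqref{eq:convex} shows that $T[\nu](x)$ is the unique minimizer of $F(x,\cdot,\nu)$ for $\eta$-a.e.\ $x$.
\end{remark}

\section{Application to the Price Impact Model}

In the liquidation game of \cite[Section 4]{BZ23}, a trader starts with $Q_0$ shares priced at $S_0$ and sells $y_t$ of them at date $t$. Transaction costs have weight $K$, and unsold shares are penalized with weight $A\ge0$. Up to a function of $x$ alone, the cost is that of Section 3 with
\[
V[\nu](y)=\Big(K-\frac12\Big)|y|^2-S_0\sum_ty_t+A\Big(Q_0-\sum_ty_t\Big)^2+\sum_{s\le t}y_t\,m_s[\nu],\qquad\nu\in\cP_1.
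\]

\begin{cor}
If $\eta$ has a finite second moment and $2K>N$, then this game has a unique equilibrium, whatever the value of $A\ge0$.
\end{cor}

\begin{proof}
The eigenvalues of $\nabla^2V[\nu]$ lie between $\lambda=2K-1>0$ and $\kappa=2K-1+2AN$. In particular $V[\nu]$ is bounded from below. The gradient depends on $\nu$ only through the term $M\,m[\nu]$, where $M$ is the lower triangular matrix of ones. Since $\|M\|\le N$ and $|m[\nu]-m[\nu']|\le\cW_1(\nu,\nu')$, we may take $L=N<1+\lambda$ in Corollary \ref{cor:unique}, with all laws restricted to $\cP_1$.
\end{proof}

By comparison, \cite[Corollary 4.1]{BZ23} requires in particular that $2K-1+AN\ge3\cdot5\cdots(2N-1)\,AN$.

\end{document}
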